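\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\I}{\mathcal I}
\newcommand{\Pf}{P_{\rm full}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf1}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wt}{\operatorname{wt}}

\title{The heterogeneous $M/M_D/c$ queue:\\ Lower bounds for computing the delay probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The delay probability of the classical $M/M/c$ queue is given by Erlang's
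formula. When the servers are coupled by heterogeneous Marshall--Olkin
shocks, the solution of Bu, Thapa and Zhao requires a linear system on
$2^c-1$ busy sets. We prove three limits on reducing this cost, all for
servers with equal marginal rates. Under uniform assignment and for almost
all pairwise shock rates, an exact linear system whose coefficients are,
like theirs, quadratic in the tail ratio needs at least $2^c-c-4$ unknowns.
Under the same assignment, with the load in any fixed interval, the delay
probability can be computed to a prescribed number of bits in time $2^c$
times a polynomial. This problem is $\#\mathrm P$-hard for pairwise shocks,
and under the strong exponential time hypothesis no base below $2$ works for
all bounded shock sizes. Finally, for a rule that opens racks of reserve
servers only when needed, and at any fixed rational load, it is NP-hard to
approximate the delay probability or the mean wait within a factor
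$\exp(c^{1-\delta})$, for any $\delta>0$. This holds for shocks of size at
most $k$, for each $k\ge2$, even when all $(k-1)$-variate residual-service
laws and the waiting law conditional on delay are those of a homogeneous
queue.
\end{abstract}

\section{Introduction}

The classical $M/M/c$ queue owes much of its usefulness to the Erlang-C
formula, which evaluates the delay probability in $O(c)$ operations.
Unequal speeds alone do not destroy this tractability: independent servers
chosen uniformly among the idle ones have a product-form stationary
distribution~\cite{Gumbel}. Bu, Thapa and Zhao~\cite{BTZ}, extending the
two-server model of~\cite{TZ}, study the $M/M_D/c$ queue, in which Poisson
shocks of Marshall--Olkin type~\cite{MO} complete several services at once.
Their solution has two parts. A scalar root $r$ gives the geometric tail and
the waiting law conditional on delay. The delay probability $\Pf$, and with
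it the mean wait $\E W_q$, comes from a boundary system with $2^c-1$
unknowns, which reduces to a scalar recursion for homogeneous shocks. How
far can this second part be simplified without homogeneity?

We study this question for servers whose marginal rates all equal one.
Without shared shocks such a queue obeys the Erlang-C formula under every
assignment rule, so every obstruction found below is caused by dependence.
All lower bounds use shocks of bounded size. The model then has polynomially
many parameters, and the required output is a single number.

The closest earlier result known to us is that of Louth, Mitzenmacher and
Kelly~\cite{LMK}: blocking probabilities in loss networks are
$\#\mathrm P$-complete to compute and are also hard to approximate. In that
setting the stationary law has product form, and the routes and capacities
define a complicated feasible set. Here there is one node and one customer
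class, every busy set is feasible, and no product form is available.
Gamarnik~\cite{Gamarnik} proves undecidability results for multiclass
systems with generalized priorities, and Papadimitriou and
Tsitsiklis~\cite{PT} treat optimal control of networks. For Larson's
hypercube model~\cite{Larson}, Hua et al.~\cite{Hua} observe that a factor
$2^c$ is unavoidable when the whole stationary vector is wanted; this
observation does not apply to one performance measure. The $M/G/K$ bounds of
Gupta et al.~\cite{GHDZ} and the three-server comparison in
\cite[Section~7.1]{BTZ} concern the effect of incomplete information. Our
algorithms are given every rate. The contributions are the following.

\begin{enumerate}
\item \emph{The size of an exact boundary system.}
For uniform assignment and almost all pairwise shock rates, $\Pf$ is a
rational function of $r$ of degree at least $2^{c+1}-2c-7$. A linear system
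with coefficients quadratic in $r$ can therefore save at most $c+3$ of the
$2^c-1$ unknowns in~\cite{BTZ}. No complexity assumption is needed.

\item \emph{The time needed for high precision.}
For uniform assignment and loads in a fixed interval, $\Pf$ can be computed
to $b$ bits in time $2^c$ times a polynomial in $b$ and the input size. The
problem is $\#\mathrm P$-hard, and the base $2$ is optimal under the strong
exponential time hypothesis. These lower bounds persist when all
residual-service laws up to any fixed order are homogeneous.

\item \emph{Hardness of rough approximation.}
For a rack-opening rule that does not depend on the shock rates, and any
fixed rational load, approximating $\Pf$ or $\E W_q$ within a factor
$\exp(c^{1-\delta})$ is NP-hard. A factor $\exp(O(c))$ is trivially
attainable. The hard queues share their tail ratio, their conditional
waiting law, and their residual-service laws up to any fixed order with one
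homogeneous queue.
\end{enumerate}

The first two results rest on the poles of a light-traffic coefficient.
To reach that coefficient from moderate loads we combine polynomial
interpolation, a method of reduction due to Valiant~\cite{Valiant}, with the
symmetry reduction provided by the Terwilliger algebra of the cube; see
Schrijver~\cite{Schrijver}. The third result uses standard level-crossing
and exponential-martingale estimates to show that the delay exponent encodes
the maximum cut of a graph.

Section~\ref{sec:model} recalls the model and derives the light-traffic
coefficient. Sections~\ref{sec:size}, \ref{sec:exact}, and~\ref{sec:approx}
prove the three results in turn, and Section~\ref{sec:conclusion} states
what remains open.

\section{Model description and boundary system}
\label{sec:model}

\paragraph{Shocks and assignment.}
Let $\I=\{1,\ldots,c\}$ with $c\ge3$. Customers arrive in a Poisson stream
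of rate $\lambda$ and are served in order of arrival, without preemption or
unnecessary idling. For each nonempty $A\subseteq\I$, an independent Poisson
process of rate $\mu_A\ge0$ completes the services in progress at the
servers of $A$. A customer entering service when the idle set is $E$ takes
server $i\in E$ with probability $p_i(E)$. \emph{Uniform assignment} means
$p_i(E)=1/|E|$. Write
\[
 \alpha(S)=\sum_{A:\,A\cap S\ne\emptyset}\mu_A,\qquad
 \Sigma=\alpha(\I),\qquad R_\ell=\sum_{|A|=\ell}\mu_A.
\]
Throughout, a \emph{mechanism} is a nonnegative family $\mu$ with unit
marginal rates, $\alpha(\{i\})=1$ for all $i$. Then $\Sigma\le c$, and the
queue is stable when the load $\rho=\lambda/c$ lies in $(0,1)$. The mean
number of busy servers is $\lambda$. A mechanism is \emph{homogeneous} if
$\mu_A$ depends only on $|A|$.

The residual completion times of the servers in $T$ have joint survival
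function $\exp\{-\int_0^\infty\alpha(\{i\in T:t_i>u\})\,du\}$. Two
mechanisms thus have the same $m$-variate residual-service laws exactly when
their functions $\alpha$ agree on sets of size at most $m$.

For $2\le k\le c$, our homogeneous reference mechanism is
\begin{equation}\label{eq:reference}
 \mu^\circ_A=\frac1k\binom{c-1}{|A|-1}^{-1}\quad(1\le|A|\le k),
 \qquad \mu^\circ_A=0\quad(|A|>k).
\end{equation}
It has $R_\ell=c/(k\ell)$ for $\ell\le k$. We write $\alpha^\circ(i)$ for
its value of $\alpha$ on sets of size $i$.

\paragraph{The stationary solution.}
The states are the proper busy sets $s\subsetneq\I$ and the customer counts
$n\ge c$; the set $\I$ is identified with state $c$. Let $Q$ be the
generator, $\pi$ its stationary law, and $X$ the customer count. Define
\begin{equation}\label{eq:F}
 F_S(z)=\sum_A\mu_A\sum_{i=1}^{|A\cap S|}z^i
       =\frac z{1-z}\sum_A\mu_A\bigl(1-z^{|A\cap S|}\bigr).
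\end{equation}
This polynomial increases with $S$ and with $z\in[0,1]$, and $F_S(1)=|S|$.
Let $r\in[\rho,1)$ solve $F_\I(r)=\lambda$. Let $B_0$ be the restriction of
$Q$ to the proper subsets, and put
\[
 \chi_s=\one_{\{|s|=c-1\}},\qquad
 h_s=\sum_{j=1}^c r^jQ(c+j-1,s),\qquad
 w=h(-B_0)^{-1},\qquad \Phi=w\one.
\]
We use the following results from
\cite[Theorem~3.4, Corollary~3.3, Theorem~6.1]{BTZ}. The matrix $B_0$ is
invertible, $h\one=\lambda$, $w\chi=1$, $w_\emptyset>0$, and $wH=0$ for
$H=B_0+\chi h$. Moreover,
\begin{equation}\label{eq:solution}
 \Pf=\frac{\pi_c}{1-r}=\frac r{r+(1-r)\Phi},\qquad
 \mathbb P(W_q>t)=\Pf e^{-\vartheta t},\qquad
 \vartheta=\frac{\lambda(1-r)}r.
\end{equation}
In particular, $\E W_q=\Pf/\vartheta$, and $r$ and $\vartheta$ depend only
on $\lambda$ and the $R_\ell$. After uniformization at rate $2c$, any $c$
consecutive arrivals occupy all servers. Hence
\begin{equation}\label{eq:trivial}
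 (\rho/2)^c\le\Pf\le1.
\end{equation}

Under uniform assignment,
\begin{equation}\label{eq:refill}
 Q(c+j-1,s)=\sum_{\substack{A\supseteq\I\setminus s\\|A|=c+j-1-|s|}}
              \mu_A\binom{|A|}{j-1}^{-1}.
\end{equation}
We often regard $r$ as the free parameter and set $\lambda=F_\I(r)$. If
shocks have size at most $k$, the entries of $B_0$ and $h$ are then linear
in $\mu$ and polynomial of degree at most $k$ in $r$.

\paragraph{The light-traffic coefficient.}
For a permutation $\sigma$ of $\I$, put
$\sigma[i]=\{\sigma(1),\ldots,\sigma(i)\}$ and define
\begin{equation}\label{eq:C}
 C(\mu)=\sum_\sigma\prod_{i=1}^{c-1}\frac1{\alpha(\sigma[i])}.
\end{equation}
As a rational function, $C$ is also defined for signed rates.

\begin{lemma}[Light traffic]\label{lem:light}
Assume uniform assignment. Let $\mu(t)$ be affine in $t$ and a mechanism for
all $t$ near $0$. Then the rational function $r^{c-1}\Phi(r,t)$ is analytic
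at $(0,0)$, and
\begin{equation}\label{eq:light}
 \bigl[r^{c-1}\Phi(r,t)\bigr]_{r=0}
   =\frac{c!}{\Sigma(t)^{c-1}\,C(\mu(t))}.
\end{equation}
\end{lemma}
\begin{proof}
Write $w_s=w_\emptyset r^{|s|}y_s$, so that $y_\emptyset=1$. The columns
$s\ne\emptyset$ of $wH=0$ give
\[
 \sum_{s'}y_{s'}\,r^{|s'|-|s|}H_{s',s}=0.
\]
The only nonzero entries with $|s'|<|s|$ are arrival rates
$\lambda/(c-|s|+1)$, with $|s'|=|s|-1$. Since $\lambda=\Sigma r+O(r^2)$, all
coefficients of this system are polynomials in $(r,t)$. Also $h=O(r)$. At
$r=0$ the system becomes
\[
 \alpha(s)y_s=\frac{\Sigma}{c-|s|+1}\sum_{i\in s}y_{s\setminus\{i\}},
\]
which is triangular with positive diagonal. Its solution is therefore
analytic at $(0,0)$, and iteration gives
$\sum_{|s|=c-1}y_s=\Sigma^{c-1}C/c!>0$ at $r=0$. Finally, $w\chi=1$ gives
$r^{c-1}\Phi=\sum_sr^{|s|}y_s\big/\sum_{|s|=c-1}y_s$.
\end{proof}

\section{The size of an exact boundary system}
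\label{sec:size}

Assume uniform assignment and shocks of size at most two. The mechanism is
determined by the pair rates $q=(q_{ij})$, taken in the open polytope
\[
 \mathcal D=\Bigl\{q:\ q_{ij}>0,\ \sum_{j\ne i}q_{ij}<1\text{ for all }i\Bigr\}.
\]
With $q(S)=\sum_{\{i,j\}\subseteq S}q_{ij}$, we have $\alpha(S)=|S|-q(S)$.

\begin{definition}
For a fixed mechanism, a \emph{linear representation of size $n$ and degree
$D$} consists of an $n\times n$ linear system, whose determinant is not
identically zero, and two affine forms in its solution whose ratio equals
$\Pf$ on an interval of values of $r$. All coefficients and right-hand sides
must be real polynomials in $r$ of degree at most $D$.
\end{definition}

The coefficients may depend arbitrarily on the mechanism and need not be
transition rates. The system $w(-B_0)=h$, together with
\eqref{eq:solution}, has size $2^c-1$ and degree $2$. The degree of a
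rational function is the larger degree of its numerator and denominator in
lowest terms.

\begin{theorem}[Number of unknowns]\label{thm:size}
For Lebesgue-almost every $q\in\mathcal D$, the delay probability under
uniform assignment has degree at least $2^{c+1}-2c-7$ as a rational function
of $r$. Every linear representation then satisfies
\[
 (n+1)D\ge2^{c+1}-2c-7.
\]
In particular, $n\ge2^c-c-4$ when $D=2$.
\end{theorem}
\begin{proof}
\emph{Poles of the light-traffic coefficient.}
There are $n_c=2^c-c-2$ sets $S$ with $2\le|S|\le c-1$. For one of them,
write $C=U_S/\alpha(S)+V_S$, where the first term collects the permutations
having $S$ as a prefix. Both $U_S$ and $V_S$ are sums of products of factors
$1/\alpha(T)$ with $T\ne S$. Set $q_{ij}=2/(|S|-1)$ for pairs inside $S$ and
$q_{ij}=0$ otherwise. At this point, which lies outside $\mathcal D$,
\[
 \alpha(T)=|T\setminus S|+\frac{|T\cap S|\,|S\setminus T|}{|S|-1}.
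\]
Thus $\alpha(S)=0$, all other nonempty sets have $\alpha(T)>0$, and $U_S>0$.
It follows that $U_S$ and all these other $\alpha(T)$ are nonzero at almost
every point of the hyperplane $\{\alpha(S)=0\}$.

Choose a direction $q'$ with $q'(\I)=0$ and $q'(S)\ne0$ for all $n_c$ sets.
This is possible because none of the forms $q(S)$ is a multiple of $q(\I)$.
Almost every line in direction $q'$ meets each hyperplane at a point of the
kind just described. On such a line, $t\mapsto C(q+tq')$ has $n_c$ distinct
poles. Fix one with $q\in\mathcal D$.

\emph{From poles in $t$ to degree in $r$.}
Along the line, $R_1$ and $R_2>0$ are constant, so
$\lambda=\Sigma r+R_2r^2$ does not involve $t$. Put $d=2^c-1$ and
\[
 \Phi=\mathcal N/\Delta,\qquad
 \Delta=\det(-B_0),\qquad \mathcal N=h\operatorname{adj}(-B_0)\one.
\]
Give the monomial $r^it^j$ weight $i+2j$, and let $\wt$ denote the largest
weight in a polynomial; it is additive under multiplication. The entries of
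$B_0$ have weight at most $2$, and those of $h$ at most $4$. Hence
$\wt\mathcal N\le2d+2$. The coefficient of $\lambda$ in $-B_0$ is triangular
with unit diagonal, so $\deg_r\Delta=2d$.

Let $G$ be the greatest common divisor of $\mathcal N$ and $\Delta$ in
$\mathbb R[r,t]$, and put $\mathcal N_1=\mathcal N/G$ and
$\Delta_1=\Delta/G$. By Lemma~\ref{lem:light}, $C(q+tq')$ is a constant
multiple of the lowest nonzero $r$-coefficient of $\Delta_1$ divided by that
of $\mathcal N_1$. Therefore $\deg_t\mathcal N_1\ge n_c$, and
\[
 \deg_r\Delta_1\ge2d-\wt G
   =2d-\wt\mathcal N+\wt\mathcal N_1\ge2n_c-2.
\]
Outside the finitely many zeros in $t$ of their leading coefficients and
their resultant, $\mathcal N_1$ and $\Delta_1$ keep their degrees in $r$ and
remain coprime. For these $t$, the function $\Phi$ has degree at least
$2n_c-2$. The set of pair rates where this bound fails is semialgebraic, and
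has measure zero by Fubini's theorem. Since
$\Phi=\frac r{1-r}(1/\Pf-1)$, the degree of $\Pf$ is at least
$2n_c-3=2^{c+1}-2c-7$.

\emph{Linear representations.}
By Cramer's rule, each affine form multiplied by the determinant of the
system is a polynomial of degree at most $(n+1)D$. Their ratio therefore has
degree at most $(n+1)D$.
\end{proof}

\section{Computation under uniform assignment}
\label{sec:exact}

Theorem~\ref{thm:size} restricts the form of an exact solution. We now
consider arbitrary algorithms. Fix rational numbers $0<\rho_1<\rho_2<1$.

\begin{definition}
An input to the problem \textsc{Delay} consists of the list of nonzero
rates of a rational mechanism, a rational $\lambda$ with
$\rho_1\le\lambda/c\le\rho_2$, and an integer $b$ written in unary. The
output is a rational number within $2^{-b}$ of $\Pf$ under uniform
assignment. The input length is denoted by $L$.
\end{definition}

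\subsection{An algorithm with base two}

\begin{proposition}\label{prop:algorithm}
The problem \textsc{Delay} can be solved in time $2^c\poly(L)$.
\end{proposition}
\begin{proof}
Let $P$ be the transition matrix, uniformized at rate $2c$, of the loss
system on all subsets of $\I$. Couple copies started from $s$ and $\I$ by
using the same events, with each arrival taking the first idle server in a
common fresh random order. Inclusion of the busy sets is preserved. An
arrival cannot increase the difference of their sizes, and each server in
their difference is hit by a shock with probability $1/(2c)$ per step. Thus
\begin{equation}\label{eq:mixing}
 0\le P^n(\I,\I)-P^n(s,\I)\le c\,e^{-n/(2c)}.
\end{equation}
Averaging over the stationary law shows that $P^n(\I,\I)$ is within the same
bound of the stationary blocking probability $\beta$. As in
\eqref{eq:trivial}, $\beta\ge(\rho_1/2)^c$.

Put $u(s)=\sum_{n\ge0}[P^n(\I,\I)-P^n(s,\I)]$. Then $u(\I)=0$, and
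telescoping gives $(u-Pu)(s)=\beta$ for $s\ne\I$. On the proper subsets this
reads $-B_0u=2c\beta\one$, so
\[
 \Phi=\frac{hu}{2c\beta}.
\]
Here $h\one=\lambda$ and $0\le u=O(c^2)$, and the denominator
$r+(1-r)\Phi$ in \eqref{eq:solution} is at least $\rho_1$. It therefore
suffices to find $r$, $h$, $u$, and $\beta$ to $O(b+c)$ bits. Bisection gives
$r$, and \eqref{eq:refill} gives $h$. By \eqref{eq:mixing}, polynomially many
products of $P$ with a vector give $u$ and $\beta$. Each row of $P$ has
$O(L)$ nonzero entries, and rounding errors accumulate additively because
$P$ is stochastic.
\end{proof}

\subsection{Counting by means of delay probabilities}

Identify a subset of $\I$ with its indicator vector, so that set functions
are multilinear polynomials. The functions $\one_{\{A\cap S\ne\emptyset\}}$,
$1\le|A|\le k$, form a basis of the multilinear polynomials of degree at most
$k$ that vanish at $\emptyset$: the top monomial of the function indexed by
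$A$ is $\pm\prod_{i\in A}x_i$. Every such polynomial is thus the function
$\alpha$ of a unique family of signed rates on sets of size at most $k$.

\begin{proposition}[Reduction with no additional servers]\label{prop:count}
Fix $k>m\ge1$, and let $c>k$. Let $\Pi$ be a given multilinear polynomial of
degree at most $k$, with values in $\{0,\ldots,K\}$, where $K\ge1$, that
vanishes on sets of size at most $m$. For $2\le j\le c-1$, the number
\[
 n_j=\#\{S\subseteq\I:|S|=j,\ \Pi(S)=0\}
\]
can be computed in time $\poly(c,K)$ with an oracle for \textsc{Delay}.
Every query has $c$ servers, shocks of size at most $k$, and the $m$-variate
residual-service laws of a homogeneous mechanism.
\end{proposition}
\begin{proof}
Put $a(i)=i(j-i)/(j-1)$ and $\eta=4^{-c}/(cK)$. Define signed rates $\mu(t)$
by
\begin{equation}\label{eq:line}
 \alpha_t(S)=(1-t)\alpha^\circ(|S|)+t\bigl[a(|S|)+\eta\Pi(S)\bigr].
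\end{equation}
The marginal rates equal one because $a(1)=1$. All rates $\mu_A^\circ$ with
$|A|\le k$ are positive, so $\mu(t)$ is a mechanism for
$|t|\le1/\poly(c)$. The same holds with $\Pi$ replaced by zero, which gives
a homogeneous mechanism with the same $m$-variate laws. Write
$C(t)=C(\mu(t))$ and $n_*=(c-1)(K+1)$.

\emph{The count is determined by a residue.}
For $1\le i\le c-1$ with $i\ne j$, we have $|a(i)|\ge1$, while $a(j)=0$.
Consequently,
\[
 \lim_{t\to1}(1-t)C(t)=\frac1{\alpha^\circ(j)}
   \sum_{\sigma:\,\Pi(\sigma[j])=0}\ \prod_{i\ne j}
       \frac1{a(i)+\eta\Pi(\sigma[i])}.
\]
The sum has $n_j\,j!\,(c-j)!$ terms, each equal to $\prod_{i\ne j}a(i)^{-1}$
up to a relative error of at most $2\cdot4^{-c}$. Since $n_j\le2^c$ and
$c\ge3$, rescaling and rounding give $n_j$.

The polynomial
\[
 W(t)=\prod_{i=1}^{c-1}\prod_{p=0}^K
       \bigl[(1-t)\alpha^\circ(i)+t(a(i)+\eta p)\bigr]
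\]
is known, and $WC$ is a polynomial of degree at most $n_*$. The Taylor
coefficients of $C$ at $0$ through order $n_*$ therefore determine $C$ and
the limit above. Expand
\[
 \Phi(r,t)=\sum_{n\ge0}\Phi_n(r)t^n.
\]
By the joint analyticity in Lemma~\ref{lem:light}, the numbers
$\lim_{r\to0}r^{c-1}\Phi_n(r)$ are the Taylor coefficients of
$c!/(\Sigma(t)^{c-1}C(t))$. It suffices to find the rational functions
$\Phi_0,\ldots,\Phi_{n_*}$ exactly in polynomial time.

\emph{The functions $\Phi_n$ have short descriptions.}
By \eqref{eq:refill}, the coefficients in $B_0$ and $h$ have a common
denominator of polynomial bit length. Multiplying both by it leaves $\Phi$
unchanged and gives
\[
 \Phi=(h_0+th_1)(G_0+tG_1)^{-1}\one,
\]
where all entries are integer polynomials in $r$ of degree at most $k$. Thus
\begin{equation}\label{eq:neumann}
 \Phi_n=\bigl[h_0(-G_0^{-1}G_1)^n+h_1(-G_0^{-1}G_1)^{n-1}\bigr]G_0^{-1}\one,
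\end{equation}
with the second term omitted for $n=0$.

The matrix $G_0$ comes from a homogeneous mechanism and uniform assignment,
so it commutes with all permutations of the servers. The matrices with this
property form an algebra. They are exactly those whose $(s,s')$ entry
depends only on $(|s|,|s'|,|s\cap s'|)$, so the algebra has a basis of at
most $c^3$ zero--one matrices with disjoint supports. Its structure constants
are sums of products of binomial coefficients and are computable in
polynomial time. Let $D(r)$ be the determinant of left multiplication by
$G_0$ on this algebra. It is an integer polynomial computable in polynomial
time, and $D(r)\ne0$ for $0<r<1$ because $G_0$ is invertible there.

Apply Cramer's rule to the equation $G_0Z=I$ within the algebra. It shows
that $D$ and all entries of $DG_0^{-1}$ are integer polynomials of degree at
most $kc^3$, with coefficients of polynomial bit length. Put
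$d_*=k(c^3+1)$. Each matrix product in \eqref{eq:neumann} sums fewer than
$2^c$ terms. Hence there is a computable integer $U$ of polynomial bit length
such that, for every $n$,
\begin{equation}\label{eq:height}
 \phi_n:=D^{n+1}\Phi_n\in\mathbb Z[r],\qquad
 \deg\phi_n\le(n+1)d_*,\qquad \|\phi_n\|_1\le U^{n+1},
\end{equation}
where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

\emph{Exact values from the oracle.}
For $\mu^\circ$, the load $F_\I(r)/c$ does not depend on $c$. There is thus a
fixed interval of values of $r$ on which it lies in the middle third of
$[\rho_1,\rho_2]$. Take a rational $r$ in this interval whose denominator $v$
has polynomial size, and set
\[
 J=v^{d_*}D(r),\qquad V=v^{d_*}U,\qquad I_n=J^{n+1}\Phi_n(r).
\]
By \eqref{eq:height}, $I_n$ is an integer with $|I_n|\le V^{n+1}$. Choose a
positive rational $\xi$ of polynomial bit length so small that
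$V^{n_*+2}\xi\le1/8$, that $\mu(J\xi)$ is a mechanism, and that its load
$F_\I(r)/c$ lies in $[\rho_1,\rho_2]$. Then
\[
 J\,\Phi(r,J\xi)=\sum_{n\ge0}I_n\xi^n.
\]
By \eqref{eq:solution} and \eqref{eq:trivial}, one oracle call with
polynomial $b$ gives this number within $\xi^{n_*}/8$. Suppose that
$I_0,\ldots,I_{n-1}$ are known and $n\le n_*$. Subtracting their terms and
dividing by $\xi^n$ gives $I_n$ with error at most
\[
 \frac18+\frac{V^{n+2}\xi}{1-V\xi}\le\frac18+\frac17.
\]
Successive rounding therefore yields $\phi_0(r),\ldots,\phi_{n_*}(r)$
exactly. Repeat this at $(n_*+1)d_*+1$ values of $r$ and interpolate. This
determines each $\phi_n$, and hence each $\Phi_n$, for $n\le n_*$.
\end{proof}

\subsection{Lower bounds}

The exponential time hypothesis (ETH) states that $3$-SAT on $c$ variables
has no $2^{o(c)}$-time algorithm. It implies the same for the maximum
independent set problem on $c$ vertices~\cite{IPZ}. The strong hypothesis
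(SETH) states that for each $\delta\in(0,1)$ there is an $\ell$ such that
$\ell$-SAT has no $O((2-\delta)^c)$-time algorithm~\cite{IP}. Counting
independent sets, equivalently the solutions of a monotone $2$-CNF formula,
is $\#\mathrm P$-complete~\cite{Valiant}.

\begin{theorem}[High-precision computation]\label{thm:exact}
Fix $m\ge1$, and restrict \textsc{Delay} to mechanisms whose $m$-variate
residual-service laws are those of a homogeneous mechanism.
\begin{enumerate}
\item[(a)] For shocks of size at most $m+1$, the problem is
$\#\mathrm P$-hard under polynomial-time Turing reductions. Under ETH it has
no $2^{o(c)}\poly(L)$-time algorithm.
\item[(b)] Under SETH, for each $\delta\in(0,1)$ there is a $k$ such that the
problem with shocks of size at most $k$ has no $(2-\delta)^c\poly(L)$-time
algorithm.
\end{enumerate}
The same statements hold with $\E W_q$ in place of $\Pf$.
\end{theorem}
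\begin{proof}
For (a), let $e(S)$ count the edges inside $S$ of a graph on $\I$. Take
\[
 \Pi(S)=\sum_{T\subseteq S,\ |T|=m+1}e(T).
\]
This polynomial has degree at most $m+1$ and vanishes when $|S|\le m$. For
$|S|>m$ it vanishes exactly on the independent sets.
Proposition~\ref{prop:count} counts those of each size $m<j<c$. The
polynomially many sets of the remaining sizes are checked directly.

For (b), choose $\ell$ from SETH with $\delta/2$ in place of $\delta$. Given
an $\ell$-CNF formula on $c$ variables, let $\Pi(S)$ be $\binom{|S|}{m+1}$
times the number of clauses violated by the assignment $S$. Its degree is at
most $k=\ell+m+1$, and its values are polynomially bounded. As before,
polynomially many queries with $c$ servers count the satisfying assignments.
A $(2-\delta)^c\poly(L)$-time algorithm would then contradict the choice of
$\ell$.

In every query $r$ is a known rational number, so $\vartheta$ is known, and
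$\Pf=\vartheta\,\E W_q$ transfers both bounds to the mean wait.
\end{proof}

\section{Approximation with matched residual-service laws}
\label{sec:approx}

The preceding reduction uses exponentially small perturbations and
correspondingly high precision. We next show that, under another simple
assignment rule, even the order of magnitude of the delay is hard to find.

\begin{definition}[Rack assignment]
Suppose that $\lambda$ is an integer and $c-\lambda=N^2$. Divide the servers
into $\lambda$ primary servers and $N$ reserve racks of $N$ servers each. A
customer takes an idle primary server if there is one. Otherwise it takes an
idle server in a partly occupied rack if there is one, and failing that, a
server in an empty rack. In each case the choice is uniform.
\end{definition}

This is a fixed idle-set rule $p_i(E)$, determined by $c$ and $\lambda$
alone. In this section, implied constants depend only on the load $\rho$ and
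the bound $k$ on shock sizes.

\subsection{Bounds on the delay probability}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $1\ge z_1\ge\cdots\ge z_c>0$, with $z_x=1$ for $x\le\lambda$. If
$F_S(z_{|S|})\ge\lambda$ whenever $|S|>\lambda$, then
$\pi_c\le z_1\cdots z_c$ under every assignment rule.
\end{lemma}
\begin{proof}
Put $u_x=(z_1\cdots z_{x-1})^{-1}$, so that $u_{x-i}\ge u_{x+1}z_x^{i+1}$ for
$0\le i<x$. For $1\le x\le c$, the stationary flow from $\{X\ge x\}$ to
$\{X<x\}$ equals $\lambda\mathbb P(X=x-1)$. Multiply by $u_x$, sum over $x$,
and discard the flow originating above state $c$. This gives
\[
 \lambda\sum_{S\subsetneq\I}\pi_Su_{|S|+1}
 \ge\sum_{S\subseteq\I}\pi_S\sum_A\mu_A\sum_{i=0}^{|A\cap S|-1}u_{|S|-i}
 \ge\sum_{S\subseteq\I}\pi_Su_{|S|+1}F_S(z_{|S|}).
\]
The right side is at least $\lambda\sum_{|S|>\lambda}\pi_Su_{|S|+1}$.
Cancelling the terms with $\lambda<|S|<c$ leaves
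$\pi_cu_{c+1}\le\mathbb P(X\le\lambda)\le1$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Assume rack assignment, shocks of size at most $k$, and
$\mu_{\{i\}}\ge1/(2k)$ for all $i$. Order the racks arbitrarily, and let
$U_j$ consist of the primary servers and the first $j$ racks. For
$1\le j\le N$, let $r_j\in(0,1)$ solve $F_{U_j}(r_j)=\lambda$. Then, for
large $c$,
\[
 \log\pi_c\ge N\sum_{j=1}^N\log r_j-O(\sqrt c\log c).
\]
\end{lemma}
\begin{proof}
\emph{The state $U_0$.}
Let $Y$ count the idle primary servers and $Y'$ the busy reserve servers. An
arrival lowers $Y$ by one when $Y>0$. A shock raises it by at most the number
of busy primary servers that it hits. This number is at most $k$, and its
rate-weighted sum over all shocks is $\lambda-Y$. Hence, in every state,
\[
 QY^2\le\lambda(1-2Y)+2Y(\lambda-Y)+k\lambda=(k+1)\lambda-2Y^2.
\]
Stationarity gives $\E Y\le\sqrt{kc}$. Since the mean number of busy servers
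is $\lambda$, we also have $\E Y'=\E Y$. By Markov's inequality, there is an
integer $n\le4\sqrt{kc}$ with
\[
 \mathbb P(Y+Y'=n)\ge\frac1{2(4\sqrt{kc}+1)}.
\]
For large $c$, no customer waits in these states. From any of them, $Y'$
singleton shocks followed by $Y$ arrivals lead to $U_0$. In the chain
uniformized at rate $2c$, this has probability at least $(4kc)^{-n}$.
Therefore $\log\pi_{U_0}\ge-O(\sqrt c\log c)$.

\emph{Filling one rack.}
Put $x_j=\lambda+jN$. From $U_{j-1}$, an arrival opens rack $j$ at rate at
least $\lambda/N$. Follow the process from that arrival until $X$ leaves the
open interval $(x_{j-1},x_j)$. An empty rack can be opened only when
$X-\lambda$ is a multiple of $N$. During this period the busy set $S$
therefore stays inside $U_j$, and an upward exit ends exactly at $U_j$. Before
the exit, \eqref{eq:F} gives
\[
 Q\,r_j^{-X}=r_j^{-X}\,\frac{1-r_j}{r_j}\,\bigl[\lambda-F_S(r_j)\bigr]\ge0,
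\]
because $F_S\le F_{U_j}$. If $p$ is the probability of an upward exit,
optional stopping for the bounded submartingale $r_j^{-(X-x_{j-1})}$ gives
$r_j^{-1}\le p\,r_j^{-N}+1$. Thus $p\ge(1-r_j)r_j^N$. Also
$1-r_j\ge1/(kc)$, since $F_{U_j}(1)\ge\lambda+1$ and $F_{U_j}'\le kc$ on
$[0,1]$.

These passages do not return to $U_{j-1}$, so distinct passages give distinct
entrances to $U_j$. The stationary entrance rate to $U_j$ equals its
stationary exit rate, which is at most $2c\,\pi_{U_j}$. Consequently,
\[
 2c\,\pi_{U_j}\ge\pi_{U_{j-1}}\,\frac\lambda N\,\frac{r_j^N}{kc}.
\]
Multiply over $j$ and use $N\le\sqrt c$.
\end{proof}

\subsection{Encoding a maximum cut}

\begin{theorem}[Hardness of approximation]\label{thm:approx}
Fix $k\ge2$, a rational load $\rho\in(0,1)$, and $\delta\in(0,1)$. Under rack
assignment, it is NP-hard to approximate either $\Pf$ or $\E W_q$ within a
factor $\exp(c^{1-\delta})$. This holds for mechanisms such that
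\begin{enumerate}
\item[(i)] $\frac12\mu_A^\circ\le\mu_A\le\frac32\mu_A^\circ$ for all $A$, so
that shocks have size at most $k$;
\item[(ii)] all $(k-1)$-variate residual-service laws equal those of
$\mu^\circ$;
\item[(iii)] all $R_\ell$, and hence $r$ and $\vartheta$, equal those of
$\mu^\circ$.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from computing the maximum cut size $\omega$ of a simple graph,
which is NP-hard~\cite{GJS}. Let the graph have $g$ vertices and edge set
$\mathcal E$. We may assume that $g$ is large. Write $\rho=p/q$, fix an
integer $\kappa$ with $9/(2\kappa)<\min\{\delta,1/2\}$, and put
\[
 c=q(q-p)g^{2\kappa},\qquad N=(q-p)g^\kappa,\qquad
 M=\frac{N^2}{g^4},\qquad \Gamma=\frac{M^2}{gc}.
\]
Then $\lambda=\rho c$ is an integer, $c-\lambda=N^2$, and $N$ divides $M$.
Moreover,
\begin{equation}\label{eq:gap}
 \Gamma\asymp c/g^9,\qquad c^{1-\delta}+\sqrt c\log c=o(\Gamma).
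\end{equation}

\emph{The mechanism.}
Give each vertex $u$ a set $V_u$ of $M$ servers made up of whole racks. The
sets are disjoint, and the other racks are left unassigned. With
$b_u=|S\cap V_u|$, define
\[
 \psi(S)=\sum_{uv\in\mathcal E}
   \left[\frac M{M-1}\left\{\binom{b_u}2+\binom{b_v}2\right\}-b_ub_v\right].
\]
This is a sum, over the pairs of servers in $S$, of weights of absolute value
at most $g$. When every $b_u$ is $0$ or $M$, it equals $M^2/2$ times the size
of the corresponding cut. It is convex in each $b_u$ separately, so its
maximum is attained at such a point. Thus
\begin{equation}\label{eq:psi}
 \max_S\psi(S)=y_*:=\omega M^2/2,\qquad
 \psi(\I)=0,\qquad |\psi(S)|\le g^2M^2.
\end{equation}
Set $\varepsilon=(2k^3gc^{k-1})^{-1}$ and
\begin{equation}\label{eq:mechanism}
 \mu_A=\mu_A^\circ+(-1)^{|A|}\varepsilon
          \sum_{T\supseteq A,\ |T|=k}\psi(T).
\end{equation}
These rates can be listed in polynomial time. For $|A|\le k$, the sum has at
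most $c^{k-|A|}$ terms of absolute value at most $k^2g$, whereas
$\mu^\circ_A\ge c^{1-|A|}/k$. This proves (i). For $|T|=k$,
\[
 \sum_{A\subseteq T}(-1)^{|A|}\bigl(1-z^{|A\cap S|}\bigr)
    =-(1-z)^k\one_{\{T\subseteq S\}}.
\]
At $z=0$ this shows that $\alpha(S)=\alpha^\circ(|S|)$ for $|S|<k$. Hence the
marginal rates equal one and (ii) holds. For $|S|\ge2$, counting pairs gives
$\sum_{T\subseteq S,\,|T|=k}\psi(T)=\binom{|S|-2}{k-2}\psi(S)$. This vanishes
for $S=\I$, which proves (iii).

\emph{The roots.}
Let $F^\circ_x$ be the polynomial \eqref{eq:F} for $\mu^\circ$ and a set of
size $x$. For integers $\lambda\le x\le c$ and real $|y|\le g^2M^2$, define
\[
 F(x,y;z)=F_x^\circ(z)-\varepsilon_x\,y\,z(1-z)^{k-1},\qquad
 \varepsilon_x=\varepsilon\binom{x-2}{k-2}\asymp\frac1{gc}.
\]
The preceding identities give $F_S(z)=F(|S|,\psi(S);z)$. For $0\le z\le1$,
\eqref{eq:F} and $\mu^\circ_{\{i\}}=1/k$ give
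\[
 x/k\le(F_x^\circ)'(z)\le kx,\qquad
 z/k\le F_{x+1}^\circ(z)-F_x^\circ(z)\le z.
\]
Also $\varepsilon_x|y|=O(c/g^7)$ and
$|\varepsilon_{x+1}-\varepsilon_x|\,|y|=O(g^{-7})$. For large $g$ it follows
that
\[
 \partial_zF\asymp c,\qquad 0\le F(x+1,y;z)-F(x,y;z)\le2.
\]
Since $F(x,y;0)=0$ and $F(x,y;1)=x$, the equation $F(x,y;z)=\lambda$ has a
unique root $z(x,y)\in(0,1]$. It satisfies $z\asymp1$ and
$1-z\asymp(x-\lambda)/c$. The same estimates and implicit differentiation give
\begin{gather}
 0\le\log z(x,y)-\log z(x+1,y)=O(1/c),\label{eq:dx}\\
 \partial_y\log z(x,y)=\frac{\varepsilon_x(1-z)^{k-1}}{\partial_zF}
     \asymp\frac{(1-z)^{k-1}}{gc^2}.\label{eq:dy}
\end{gather}
For integers $0\le n\le g^2$, put
\[
 f(n)=\sum_{x=\lambda+1}^c\log z(x,nM^2/2).
\]
This function does not depend on $\mathcal E$, and bisection computes it
within $1$ in polynomial time. All its summands increase with $n$. Applying
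\eqref{eq:dy} to those with $x\ge(\lambda+c)/2$ gives a constant $\gamma>0$
such that
\begin{equation}\label{eq:separation}
 f(n+1)-f(n)\ge\gamma\Gamma.
\end{equation}

\emph{Upper bound on $\pi_c$.}
Take $z_x=z(x,y_*)$ for $x>\lambda$. These numbers are nonincreasing by
\eqref{eq:dx}, and $F_S(z_{|S|})\ge\lambda$ because $\psi(S)\le y_*$.
Lemma~\ref{lem:upper} gives $\log\pi_c\le f(\omega)$.

\emph{Lower bound on $\pi_c$.}
Fix a maximum cut. List first the racks of the vertices on one side, then the
unassigned racks, and finally the racks of the other side. Then
$\psi(U_j)=y_*$ for all but at most $gM/N$ indices $j$. In
Lemma~\ref{lem:lower} we have $r_j=z(x_j,\psi(U_j))$, where
$x_j=\lambda+jN$. By \eqref{eq:psi} and \eqref{eq:dy}, replacing every
$\psi(U_j)$ by $y_*$ changes $N\sum_j\log r_j$ by
\[
 O\left(gM\cdot\frac{g^2M^2}{gc^2}\right)=O(\Gamma/g).
\]
By \eqref{eq:dx}, the sum $N\sum_j\log z(x_j,y_*)$ differs from $f(\omega)$
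by $O(N^3/c)=O(\sqrt c)$. With \eqref{eq:gap}, this gives
$\log\pi_c\ge f(\omega)-o(\Gamma)$.

\emph{Recovery of the cut.}
Since $r=z(c,0)$, we have $1-r\asymp1$ and $\vartheta\asymp c$.
Equation~\eqref{eq:solution} now yields
\begin{equation}\label{eq:exponent}
 \log\Pf=f(\omega)+o(\Gamma),\qquad \log\E W_q=f(\omega)+o(\Gamma),
\end{equation}
uniformly over graphs on $g$ vertices. By \eqref{eq:gap}, an approximation of
either quantity within a factor $\exp(c^{1-\delta})$ gives $f(\omega)$ within
$o(\Gamma)$. By \eqref{eq:separation}, the nearest of the values $f(n)$
identifies $\omega$.
\end{proof}

\begin{remark}[The three-server comparison]
For $k=3$, each term in \eqref{eq:mechanism} adds a multiple of $(-1)^{|A|}$
to the rates of the subsets of a triple. This is the exchange between
pairwise and three-server shocks introduced in \cite[Section~7.1]{BTZ}, here
applied to many triples at once. Comparing an empty graph with a single edge
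in \eqref{eq:exponent} gives, for infinitely many $c$, two queues with the
same assignment rule, bivariate laws, and conditional waiting law whose mean
waits differ by a factor exceeding $\exp(c^{1-\delta})$.
\end{remark}

\begin{remark}[Scope of the approximation bound]
By \eqref{eq:trivial}, the constant $1$ approximates $\Pf$ within a factor
$(2/\rho)^c$. The power of $c$ in Theorem~\ref{thm:approx} is therefore
optimal up to the arbitrary $\delta$. The delay probabilities in the proof
are exponentially small, as in the $M/M/c$ queue at a fixed load. The theorem
concerns their relative error and does not preclude useful additive estimates
by simulation.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The two parts of the $M/M_D/c$ solution differ sharply in difficulty. The
scalar root is found by bisection. Under uniform assignment, the delay
probability generically requires almost all of the $2^c-1$ boundary unknowns
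in a representation of the same degree, and under SETH its high-precision
computation has optimal base $2$. Under rack assignment it is NP-hard to
approximate within $\exp(c^{1-\delta})$. Equal marginal rates and bounded
shock sizes remove none of these obstructions, and homogeneous marginal laws
of a fixed order remove neither of the last two.

We have not determined whether uniform assignment admits a polynomial-time
approximation within a constant factor at a fixed load. We also leave open
whether, for pairwise shocks alone, high-precision computation is possible
with a base smaller than $2$.

\begin{thebibliography}{99}

\bibitem{BTZ}
Bu, Q., Thapa, S. and Zhao, Y.Q. (2026)
The $M/M_D/c$ queue with dependent servers: A canonical Markovian extension
of $M/M/c$, \textit{arXiv preprint}, arXiv:2606.24881.

\bibitem{Gamarnik}
Gamarnik, D. (2002)
Computing stationary probability distributions and large deviation rates for
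constrained random walks. The undecidability results,
\textit{arXiv preprint}, arXiv:math/0204268.

\bibitem{GJS}
Garey, M.R., Johnson, D.S. and Stockmeyer, L. (1976)
Some simplified NP-complete graph problems,
\textit{Theoretical Computer Science}, \textbf{1(3)}, 237--267.

\bibitem{Gumbel}
Gumbel, H. (1960)
Waiting lines with heterogeneous servers,
\textit{Operations Research}, \textbf{8(4)}, 504--511.

\bibitem{GHDZ}
Gupta, V., Harchol-Balter, M., Dai, J.G. and Zwart, B. (2010)
On the inapproximability of $M/G/K$: why two moments of job size distribution
are not enough, \textit{Queueing Systems}, \textbf{64}, 5--48.

\bibitem{Hua}
Hua, C., Luo, J., Swersey, A.J. and Wen, Y. (2026)
A geometrically convergent solution to spatial hypercube queueing models,
\textit{arXiv preprint}, arXiv:2603.03019.

\bibitem{IP}
Impagliazzo, R. and Paturi, R. (2001)
On the complexity of $k$-SAT,
\textit{Journal of Computer and System Sciences}, \textbf{62(2)}, 367--375.

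\bibitem{IPZ}
Impagliazzo, R., Paturi, R. and Zane, F. (2001)
Which problems have strongly exponential complexity?
\textit{Journal of Computer and System Sciences}, \textbf{63(4)}, 512--530.

\bibitem{Larson}
Larson, R.C. (1974)
A hypercube queuing model for facility location and redistricting in urban
emergency services,
\textit{Computers \& Operations Research}, \textbf{1(1)}, 67--95.

\bibitem{LMK}
Louth, G., Mitzenmacher, M. and Kelly, F. (1994)
Computational complexity of loss networks,
\textit{Theoretical Computer Science}, \textbf{125}, 45--59.

\bibitem{MO}
Marshall, A.W. and Olkin, I. (1967)
A multivariate exponential distribution,
\textit{Journal of the American Statistical Association}, \textbf{62}, 30--44.

\bibitem{PT}
Papadimitriou, C.H. and Tsitsiklis, J.N. (1999)
The complexity of optimal queuing network control,
\textit{Mathematics of Operations Research}, \textbf{24(2)}, 293--305.

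\bibitem{Schrijver}
Schrijver, A. (2005)
New code upper bounds from the Terwilliger algebra and semidefinite
programming, \textit{IEEE Transactions on Information Theory},
\textbf{51(8)}, 2859--2866.

\bibitem{TZ}
Thapa, S. and Zhao, Y.Q. (2026)
Markov modeling approach for queues with correlated service times: the
$M/M_D/2$ model, \textit{Queueing Systems}, \textbf{110}, Article 38.

\bibitem{Valiant}
Valiant, L.G. (1979)
The complexity of enumeration and reliability problems,
\textit{SIAM Journal on Computing}, \textbf{8(3)}, 410--421.

\end{thebibliography}
\end{document}
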